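# A planning problem with noise: from optimal transport to optimal partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stochastic version of the decoupled planning problem of Carlier and Lachapelle. Workers are assigned to tasks at time zero. Their skills then follow a Brownian motion whose drift is controlled, at a quadratic cost, by a feedback that sees only the date and the current skill. For confining mismatch costs of quadratic growth and marginals with second moments, an optimal strategy exists, and it costs strictly more than the coupled optimum unless the mismatch cost is separable. Our main result solves the problem in the long run: if the initial skills are atomless, the cost per unit time converges to the minimum of an optimal partition problem for Dirichlet eigenvalues. In the linear-quadratic case with absolutely continuous tasks, the ratio of the decoupled and coupled long-run costs tends, as the noise vanishes, to a constant that depends only on the dimension. We determine this constant in dimension one and prove that it tends to $\sqrt2$ in large dimension.

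**Keywords:** optimal transport, memoryless stochastic control, nonclassical information, optimal partitions.

## 1 Introduction

In the Monge–Kantorovich problem, the characteristics of the agents to be matched are fixed. Carlier and Lachapelle [4] proposed a model in which they evolve. A firm assigns workers of skill $x$ to tasks of type $y$ once and for all, and then pays for a control (training) that modifies the skills. In the *coupled* problem the control may depend on the pair, and one obtains a transport problem whose cost is a value function. In the *decoupled* problem, workers of equal skill must be trained alike, whatever their tasks. The decoupled problem is treated in [4] for deterministic dynamics only. It is shown there that the two problems have the same value when the skills are atomless, and that the decoupled one may have no solution.

The values agree because the initial skill reveals the task whenever the assignment is a map. This remains so with noise if the control may recall the initial skill. Here we instead impose equal training for equal skill *at every date*. The planner chooses a coupling $(X_0,Y)$ of given laws $\mu_0$ and $\nu_0$, and a feedback $u(t,x)$, so as to minimize
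$$\mathbb E\int_0^T\Big(\tfrac12|u(t,X_t)|^2+c(X_t,Y)\Big)dt,\qquad dX_t=u(t,X_t)\,dt+\sqrt\varepsilon\,dW_t .$$
The current skill is now the only record of the task. The noise erodes this record, so the control must both move the skill and protect the information that it carries.

One might expect the task to be forgotten in the long run. In general it is not. Let $Q_T$ be the optimal cost. For confining costs of quadratic growth, marginals with second moments and $\mu_0$ atomless, we prove that
$$\lim_{T\to\infty}\frac{Q_T}{T}=\inf\sum_i p_i\,\lambda_1(\Omega_i,c_i),\qquad c_i(x)=\frac1{p_i}\int c(x,y)\,d\nu_i(y).\tag{1.1}$$
The infimum is over finite families of disjoint nonempty open sets $\Omega_i$ and decompositions $\nu_0=\sum_i\nu_i$ into nonnegative measures of masses $p_i>0$. Here $\lambda_1(\Omega,V)$ is the first Dirichlet eigenvalue of $-\frac{\varepsilon^2}2\Delta+V$ in $\Omega$. Thus the planner divides the skills into classes, separated by barriers, and attaches a pool of tasks to each class. Every asymptotically optimal strategy spends most of its time near such a configuration. If the tasks are bounded, an optimal configuration has finitely many classes.

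For $c=\frac12|x-y|^2$ on $\mathbb R^d$, the coupled long-run cost is $\varepsilon d/2$. We show that the decoupled one is at most $\kappa_d$ times larger, and that this factor is attained as $\varepsilon\to0$ for every absolutely continuous $\nu_0$. We identify $\kappa_1$ and prove that $\sqrt2\le\kappa_d<2.15$ and $\kappa_d\to\sqrt2$. For isotropic Gaussian tasks, we find the exact large-dimension value at every noise level.

The problem has a nonclassical information pattern, as in Witsenhausen's two-stage counterexample [22], which Wu and Verdú [23] related to optimal transport. In that example, quantization beats affine control by an unbounded factor [16], lattice strategies are optimal within a constant factor [12], and the region where affine control is optimal was recently characterized [15]. Approximate solutions of an infinite-horizon problem with two controllers are given in [17]. Diffusions controlled through part of the current state go back to Fleming [9], and Tottori and Kobayashi [20] derive a forward–backward optimality system for them.

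The closest long-horizon results concern the discrete-time memoryless problem of Lipsa and Martins [14]. Polyanskiy and Wu [18] proved that in that problem, under a second moment bound, all information about the initial state is eventually lost. Formula (1.1) shows that in continuous time a discrete part of the information survives, and it gives the exact price of keeping it. We have not found this limit in the literature.

Several ingredients are classical: the link between ergodic control and ground states [13], the entropy computation for finite-energy diffusions [10], and the idea that such diffusions avoid the nodes of their density [3, 24]. Optimal partitions for eigenvalues are studied in [1, 2, 6]. The main new step is the lower bound in (1.1), which shows that no feedback, however singular or time-dependent, does better than a fixed partition. We do not address the regularity of the optimal classes, the rate of convergence in (1.1), or nonquadratic control costs.

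Section 2 sets up the problem and treats a finite horizon. Section 3 contains the main theorem. Section 4 deals with the linear-quadratic case.

## 2 The finite horizon case

### 2.1 The optimization problem

Throughout, $\varepsilon>0$, and $\mu_0$, $\nu_0$ are probability measures with finite second moments on $\mathbb R^d$ and $\mathbb R^n$. The set of their couplings is $\Pi(\mu_0,\nu_0)$. The cost $c\ge0$ satisfies, for some $K$ and with $z=(x,y)$,
$$|c(z)-c(z')|\le K|z-z'|(1+|z|+|z'|),\qquad |x|^2\le K\big(1+|y|^2+c(x,y)\big).\tag{2.1}$$
We call $c$ *separable* if $c(\cdot,y)-c(\cdot,y')$ is constant for all $y,y'$ in the support of $\nu_0$.

A *strategy* consists of a Borel map $u:[0,T]\times\mathbb R^d\to\mathbb R^d$ and of a weak solution of
$$dX_t=U_t\,dt+\sqrt\varepsilon\,dW_t,\qquad U_t=u(t,X_t),\qquad A:=\mathbb E\int_0^T|U_t|^2dt<\infty,$$
on a filtered space that carries an $\mathcal F_0$-measurable variable $Y$ such that $(X_0,Y)$ has law in $\Pi(\mu_0,\nu_0)$. By Girsanov's theorem, the law of $X$ given $(X_0,Y)$ depends only on $u$ and $X_0$, so the weak formulation gives no hidden access to $Y$. The cost of the strategy is
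$$J=\frac A2+\mathbb E\int_0^Tc(X_t,Y)\,dt,$$
and $Q_T$ is the infimum of $J$ over all strategies.

The law $\gamma_t$ of $(X_t,Y)$ solves
$$\partial_t\gamma=\frac\varepsilon2\Delta_x\gamma-\operatorname{div}_x\big(u(t,x)\gamma\big).\tag{2.2}$$
Conversely, every narrowly continuous probability solution of (2.2) with $\gamma_0\in\Pi(\mu_0,\nu_0)$ and $\iint|u|^2d\gamma_tdt<\infty$ comes from a strategy. This is a case of the superposition principle [21, Theorem 2.5].

The coupled value is $P_T=\min_{\gamma\in\Pi(\mu_0,\nu_0)}\int v(0,x,y)\,d\gamma$, where
$$v(t,x,y)=-\varepsilon\log\mathbb E\exp\Big(-\frac1\varepsilon\int_0^{T-t}c(x+\sqrt\varepsilon W_s,y)\,ds\Big).$$
We recall some standard facts. The function $v$ is nonnegative, has quadratic growth, and is a classical solution of
$$\partial_tv+\frac\varepsilon2\Delta_xv-\frac12|\nabla_xv|^2+c=0,\qquad v(T,\cdot)=0.\tag{2.3}$$
The optimal coupled process has feedback $-\nabla_xv$. Given $(X_0,Y)=(x,y)$, its law is that of $x+\sqrt\varepsilon W$ reweighted by $\exp(-\frac1\varepsilon\int_0^T c)$. For any strategy, Itô's formula gives
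$$J=\mathbb E\,v(0,X_0,Y)+\frac12\mathbb E\int_0^T|U_t+\nabla_xv(t,X_t,Y)|^2dt.\tag{2.4}$$

The change of variable $x\mapsto x/\sqrt\varepsilon$, with a division of the cost by $\varepsilon$, preserves the form of (2.1). We therefore take $\varepsilon=1$ in the lemmas and proofs of Sections 2 and 3.

### 2.2 Two estimates

For a probability density $\rho$ on $\mathbb R^d$, set
$$F(\rho)=\frac12\int|\nabla\sqrt\rho|^2,\qquad h(\rho)=-\int\rho\log\rho,$$
with $F=+\infty$ unless $\sqrt\rho\in H^1$. Stam's inequality and the maximum entropy property of Gaussians [7] read
$$\frac d2\log\frac{\pi e d}{4F(\rho)}\le h(\rho)\le\frac d2\log\Big(\frac{2\pi e}d\int|x|^2\rho\Big).\tag{2.5}$$

Fix a sequence $(b_l)_{l\ge1}$ dense in the unit ball of $C_0(\mathbb R^n)$. For a plan $\gamma=\gamma^x\otimes\rho$, let $g_l(x)=\int b_l\,d\gamma^x$. We call $\gamma$ *regular* if its second marginal is $\nu_0$, $\rho$ is a smooth positive density, and the $g_l$ are smooth. We then set
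$$D(\gamma)=\sum_{l\ge1}2^{-l}\int|\nabla g_l|^2\rho .$$
This quantity measures how fast the noise destroys information about $Y$.

To regularize a strategy, let $\xi$ be independent of it, with density proportional to $\exp(-\sqrt{1+|x|^2})$. For $0<r\le1$, let $\gamma^r_t$ be the law of $(X_t+r\xi,Y)$, let $\rho_t^r$ be its first marginal, and set
$$\omega_r(t)=\mathbb E\big|U_t-\mathbb E[U_t\mid X_t+r\xi]\big|^2 .$$

**Lemma 2.1.** *The plans $\gamma_t^r$ are regular. For $0<s\le\min(1,T)$, with $C$ depending only on $d$ and $\mu_0$,*
$$\int_s^TF(\rho^r_t)\,dt\le\frac A2+C\log\frac{2+T+A}s,\qquad \int_0^TD(\gamma_t^r)\,dt\le2+4\int_0^T\omega_r\,dt.\tag{2.6}$$
*Moreover, $\int_0^T\omega_r\,dt\to0$ as $r\to0$.*

*Proof.* Let $G$ be the density of $r\xi$. For $b=b_l$ or $b=1$, put
$$m_t(x)=\mathbb E[b(Y)G(x-X_t)],\qquad j^b_t(x)=\mathbb E[b(Y)U_tG(x-X_t)].$$
For $b=1$ we write $\rho$ and $j$. By Itô's formula,
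$$\partial_tm=\tfrac12\Delta m-\operatorname{div}j^b.\tag{2.7}$$
Every derivative of $G$ is bounded by a multiple of $G$. Hence $\nabla\log\rho$, $g=m/\rho$ and $\nabla g$ are smooth in $x$ and bounded, and $|\log\rho|$ grows at most linearly, uniformly on $[0,T]$. This gives regularity and justifies the integrations by parts below.

Let $a_t=\mathbb E|U_t|^2$, so that $\int|j|^2/\rho\le a_t$. Then
$$\frac d{dt}h(\rho_t)=4F(\rho_t)-\int j\cdot\nabla\log\rho\ \ge\ 4F(\rho_t)-\sqrt{8a_tF(\rho_t)}\ \ge\ 2F(\rho_t)-a_t .$$
Multiplying by $\theta(t)=\min(t/s,1)$ and integrating, we get
$$\int_0^T\theta\,F(\rho_t)\,dt\le\frac A2+\frac12h(\rho_T)-\frac1{2s}\int_0^sh(\rho_t)\,dt .$$
By (2.5),
$$-\tfrac12h(\rho_t)\le\tfrac d4\log\big(4F(\rho_t)/d\big)\le tF(\rho_t)+\tfrac d4\log(1/t).$$
The term $tF(\rho_t)$ cancels the integral over $[0,s]$ on the left-hand side. Since $\mathbb E|X_T+r\xi|^2\le C(1+T+TA)$, the upper bound in (2.5) controls $h(\rho_T)$. This gives the first estimate.

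Next, (2.7) gives
$$\frac d{dt}\int g^2\rho=-\int|\nabla g|^2\rho+2\int\nabla g\cdot(j^b-gj).$$
The vector $(j^b-gj)/\rho$ is the conditional expectation of $b(Y)\big(U_t-\mathbb E[U_t\mid X_t+r\xi]\big)$ given $X_t+r\xi$. Therefore
$$\int\frac{|j^b-gj|^2}\rho\le\omega_r(t),\tag{2.8}$$
and $\frac d{dt}\int g^2\rho\le-\frac12\int|\nabla g|^2\rho+2\omega_r$. Since $|g|\le1$, the second estimate follows.

The last claim is where the form of the feedback is used. For any bounded continuous $f$, we have $\omega_r(t)\le\mathbb E|u(t,X_t)-f(X_t+r\xi)|^2$. As $r\to0$, the right-hand side tends to $\mathbb E|u(t,X_t)-f(X_t)|^2$, which can be made arbitrarily small whenever $a_t<\infty$. We conclude by dominated convergence, since $\omega_r(t)\le a_t$. □

### 2.3 Existence and comparison with the coupled case

The next result contrasts with both deterministic conclusions of [4].

**Theorem 2.2.** *Under the assumptions of Section 2.1, $Q_T$ is attained for every $T>0$. Moreover $Q_T\ge P_T$, with equality if and only if $c$ is separable.*

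*Proof.* Take a minimizing sequence of strategies. Their energies $A_k$ are bounded, so the laws of $(X^k,Y^k)$ are tight on $C([0,T];\mathbb R^d)\times\mathbb R^n$. Regularize the $k$-th strategy with a parameter $r_k\le1/k$ for which $\int_0^T\omega_{r_k}\le1/k$. Along a subsequence, the regularized plans converge narrowly, for every $t$, to a narrowly continuous curve $\gamma_t$ with $\gamma_0\in\Pi(\mu_0,\nu_0)$.

Fix $b=b_l$ or $b=1$, and keep the notation of the previous proof. Since $m^k=g^k\rho^k$, (2.6) bounds $\nabla m^k$ in $L^1((s,T)\times\mathbb R^d)$ for each $s>0$. Thus $m^k$ is close in this space to its mollifications in $x$, uniformly in $k$. These mollifications converge in $L^1(\mathbb R^d)$ for each $t$, by narrow convergence. As $\|m_t^k\|_1\le1$, it follows that
$$\rho^k\to\rho,\qquad m^k\to m=g\rho\qquad\text{in }L^1((0,T)\times\mathbb R^d),$$
where $\gamma_t=\gamma_t^x\otimes\rho_t$ and $g=\int b\,d\gamma_t^x$. Since $|g^k|\le1$, we also have $g^k\sqrt{\rho^k}\to g\sqrt\rho$ in $L^2$.

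Along a further subsequence, $j^k/\sqrt{\rho^k}$ converges weakly in $L^2$ to some $\zeta$ with $\|\zeta\|_2^2\le\liminf A_k$. Put $u=\zeta/\sqrt\rho$ where $\rho>0$, and $u=0$ elsewhere. Then $g^kj^k\to um$ in distributions, while $j^{b,k}-g^kj^k\to0$ in $L^1$ by (2.8). Passing to the limit in (2.7) for every $b_l$ shows that $\gamma_t$ solves (2.2). The corresponding strategy is optimal by Fatou's lemma.

The inequality $Q_T\ge P_T$ follows from (2.4). If $c$ is separable, $\nabla_xv$ does not depend on $y\in\operatorname{spt}\nu_0$. The optimal coupled process is then a strategy, and $Q_T=P_T$.

Conversely, if $Q_T=P_T$, an optimal strategy satisfies $u(t,X_t)=-\nabla_xv(t,X_t,Y)$ almost everywhere, by (2.4). Given $Y$, the law of $X_t$ is then equivalent to Lebesgue measure for $t>0$. Hence, for $\nu_0$-almost every $y$, we have $\nabla_xv(\cdot,\cdot,y)=-u$ almost everywhere. For two such points $y,y'$, the difference $v(t,x,y)-v(t,x,y')$ depends only on $t$. By (2.3), $c(\cdot,y)-c(\cdot,y')$ is constant. This extends to the support of $\nu_0$ by continuity. □

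## 3 The long horizon case

### 3.1 The limit problem

Let $\mathcal H$ be the space of functions on $\mathbb R^d$ for which
$$\|\psi\|_{\mathcal H}^2=\int|\nabla\psi|^2+(1+|x|^2)\psi^2$$
is finite. Its closed balls are compact in $L^2$. For $\psi\in\mathcal H$, put
$$e(\psi,y)=\int\Big(\frac{\varepsilon^2}2|\nabla\psi|^2+c(x,y)\psi^2\Big)dx,\qquad \lambda(y)=\min_{\|\psi\|_2=1}e(\psi,y).$$
By Kac's formula, $v(0,x,y)/T\to\lambda(y)$ as $T\to\infty$, locally uniformly in $x$. The feedback $-x$ shows that this ratio is at most $C(1+|x|^2+|y|^2)$. Hence
$$\lim_{T\to\infty}\frac{P_T}T=\Lambda^c:=\int\lambda(y)\,d\nu_0(y).$$

A *partition* is a finite or countable family of nonnegative functions $\psi_i\in\mathcal H$ such that $\|\psi_i\|_2=1$ and $\psi_i\psi_j=0$ almost everywhere for $i\ne j$. Define
$$\Lambda=\inf_{(\psi_i)\text{ partition}}\int\inf_ie(\psi_i,y)\,d\nu_0(y).\tag{3.1}$$
A plan is *segregated* if it has the form
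$$\gamma=\sum_i\psi_i^2\,dx\otimes\nu_i,$$
where $(\psi_i)$ is a partition and the $\nu_i$ are nonzero nonnegative measures with sum $\nu_0$. The indices $i$ are its *classes*.

For any plan $\gamma$ with first marginal $\rho$, let $E(\gamma)=\varepsilon^2F(\rho)+\int c\,d\gamma$. If $\gamma$ is segregated, the locality of the gradient gives $E(\gamma)=\sum_i\int e(\psi_i,y)\,d\nu_i$. So $\Lambda$ is the infimum of $E$ over segregated plans. Let $\mathcal M$ be the set of those that attain it.

**Theorem 3.1.** *Under the assumptions of Section 2.1, suppose that $\mu_0$ is atomless.*

1. *$Q_T/T\to\Lambda$ as $T\to\infty$, and $\Lambda$ equals the right-hand side of (1.1). The limit is unchanged if only feedbacks that are Lipschitz in $x$, with a constant depending on $T$, are allowed.*

2. *$\mathcal M$ is not empty. If a family of strategies satisfies $J/T\to\Lambda$, and $\gamma_t$ is the law of $(X_t,Y)$, then for the bounded Lipschitz distance*
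$$\frac1T\int_0^T\operatorname{dist}(\gamma_t,\mathcal M)\,dt\to0 .$$

3. *Each $\gamma\in\mathcal M$, with first marginal $\rho$, is a stationary law for the feedback $u=\varepsilon\nabla\sqrt\rho/\sqrt\rho$, and it costs exactly $\Lambda$ per unit time. If $\nu_0$ has compact support, $\gamma$ has finitely many classes.*

4. *$\Lambda\ge\Lambda^c$, with equality if and only if $c$ is separable.*

We first construct good strategies, and then show that they cannot be improved.

### 3.2 Construction of barriers

**Proposition 3.2.** *$\Lambda$ equals the right-hand side of (1.1). If $\mu_0$ is atomless, there are strategies with feedbacks Lipschitz in $x$ such that $\limsup_{T\to\infty}J/T\le\Lambda$.*

*Proof.* **Step 1: reduction to smooth domains.** The right-hand side of (1.1) is at least $\Lambda$, by the variational definition of $\lambda_1$. For the converse, fix $\eta>0$. By dominated convergence, finite partitions suffice in (3.1).

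Approximate each $\psi_i$ in $\mathcal H$ by a nonnegative $f_i\in C_c^\infty$. For small $\delta>0$, the functions $(f_i-\sum_{j\ne i}f_j-\delta)_+$ are close to $\psi_i$ in $\mathcal H$, and they have disjoint compact supports. Normalize them, enclose their supports in smooth bounded open sets with disjoint closures, and split each function along the connected components. Splitting does not increase the integral in (3.1), since $e(\psi,y)$ is a convex combination of the energies of the normalized pieces.

Now give each $y$ to a best piece, and discard the unused pieces. We obtain smooth bounded connected open sets $\Omega_1,\dots,\Omega_N$ with disjoint closures, and a decomposition $\nu_0=\sum\nu_i$, such that
$$\sum_ip_i\lambda_i\le\Lambda+\eta,\qquad\lambda_i:=\lambda_1(\Omega_i,c_i).$$
This proves the first claim. In the rest of the proof, $C$ depends on these data but not on $T\ge2$.

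**Step 2: keeping the classes apart.** Let $\phi_i\in C^2(\Omega_i)\cap C(\overline{\Omega_i})$ be the positive first eigenfunction, with maximum $1$, extended by zero. Set $\phi=\sum\phi_i$ and $B_i=\{\phi_i>1/2\}$, and pick $a_i\in B_i$. Let
$$M=\max_i\lambda_i,\qquad\delta=e^{-(M+1)T}.$$
Choose a smooth convex function $\zeta$ with $\zeta(s)=\delta$ for $s\le\delta/2$ and $\zeta(s)=s$ for $s\ge2\delta$, and put $\Psi=\zeta(\phi)$. Then $\Psi\in C^2(\mathbb R^d)$, $\delta\le\Psi\le1$, and $\nabla\Psi$ has compact support in $\bigcup\Omega_i$. Since $\zeta''\ge0$, $0\le\zeta'\le1$, $\zeta(s)\ge s$ and $c_i\ge0$, the function $q=-\Delta\Psi/(2\Psi)$ satisfies
$$q\le M\ \text{ on }\mathbb R^d,\qquad q=\lambda_i-c_i\ \text{ on }\{\phi_i>2\delta\}.$$

Fix a ball $B$ containing all the $\overline{\Omega_i}$, and a smooth field $u_0$ that vanishes on $B$ and equals $-x$ for large $x$. Consider the Lipschitz feedback
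$$u=\nabla\log\Psi+u_0,$$
with generator $L=\frac12\Delta+u\cdot\nabla$. If $V\ge0$ is smooth, vanishes on $B$ and equals $|x|^2$ for large $x$, then $LV\le C-V$. Hence $\mathbb E_x|X_t|^2\le C(1+|x|^2)$ for all $t$. Direct computation gives
$$L\log\Psi=\tfrac12|\nabla\log\Psi|^2-q,\qquad L(1/\Psi)=q/\Psi .$$
By the first identity and $\Psi\le1$,
$$K_i(x):=\mathbb E_x\int_0^T\Big(\tfrac12|u|^2+c_i\Big)(X_t)\,dt\le\log\frac1{\Psi(x)}+\mathbb E_x\int_0^T\Big(q+\tfrac12|u_0|^2+c_i\Big)(X_t)\,dt .$$
The last integrand is at most $C(1+|X_t|^2)$, and it equals $\lambda_i$ on $\{\phi_i>2\delta\}$. In particular, $K_i(x)\le CT(1+|x|^2)$ for all $x$.

By the second identity, $e^{-Mt}/\Psi(X_t)$ is a supermartingale. So for $x\in B_i$, the probability of leaving $\{\phi_i>2\delta\}$ before time $T$ is at most $4\delta e^{MT}=4e^{-T}$. The strong Markov property then gives $K_i(x)\le\log2+\lambda_iT+CTe^{-T}$. Since $1+|x|^2\le C|x-a_i|^2$ outside $B_i$, the two bounds combine into
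$$K_i(x)\le\lambda_iT+C+CT|x-a_i|^2\qquad\text{for all }x.\tag{3.2}$$

**Step 3: the initial assignment.** Since $\mu_0$ is atomless, Fubini's theorem shows that $\mu_0\otimes\mu_0\{(x-x')\cdot w=0\}=0$ for almost every unit vector $w$. Choose such a $w$ for which the numbers $a_i\cdot w$ are distinct, and relabel so that they increase. The law of $x\cdot w$ under $\mu_0$ is atomless. Hence there is a step function $S:\mathbb R\to\mathbb R^d$, taking the values $a_1,\dots,a_N$ on consecutive intervals, such that $A_i=\{x:S(x\cdot w)=a_i\}$ has mass $p_i$. We choose the assignment
$$\gamma_0=\sum_i\frac1{p_i}\,\mu_0|_{A_i}\otimes\nu_i .$$

Let $S_k$ be the mollification of $S$ at scale $1/k$, and set
$$\Theta_t(x)=(1-t)x+tS_k(x\cdot w),\qquad0\le t\le t_k:=1-1/k .$$
Since $S_k\cdot w$ is nondecreasing, these triangular maps are bi-Lipschitz diffeomorphisms, uniformly in $t\le t_k$. So they form the flow of a field $b(t,x)$ that is Lipschitz in $x$. Moreover, $\Theta_{t_k}(x)\to S(x\cdot w)$ in $L^2(\mu_0)$ as $k\to\infty$.

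Use the feedback $\tau^{-1}b(t/\tau,x)$ until time $t_*=\tau t_k$. By Gronwall's lemma, $\mathbb E|X_{t_*}-\Theta_{t_k}(X_0)|^2\le C_k\tau$. Given $\eta'>0$, we can therefore fix $k$ and then $\tau\le1$ so that
$$\mathbb E|X_{t_*}-S(X_0\cdot w)|^2\le\eta'.$$
This phase has a finite cost $C'$ that does not depend on $T$.

After time $t_*$, use the feedback of Step 2. Given $X_0\in A_i$, the task is independent of the path and has law $\nu_i/p_i$. So (3.2) yields
$$J\le C'+C+T\sum_ip_i\lambda_i+CT\eta' .$$
We let $T\to\infty$, then $\eta'\to0$, then $\eta\to0$, and conclude by a diagonal choice. □

### 3.3 Optimality of partitions

By Lemma 2.1, the time integral of $D$ can be bounded independently of $T$. Over a long horizon, $D$ is therefore small most of the time. The next lemma shows that this forces segregation.

**Lemma 3.3.** *Let $\gamma^k$ be regular plans with $\sup_kE(\gamma^k)<\infty$ and $D(\gamma^k)\to0$. Then a subsequence converges narrowly to a segregated plan $\gamma$ with $E(\gamma)\le\liminf_kE(\gamma^k)$.*

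*Proof.* We may assume that $E(\gamma^k)$ converges. By (2.1), the functions $w_k=\sqrt{\rho^k}$ lie in a closed ball $\mathcal B$ of $\mathcal H$, centered at $0$ and of some radius $R$. Along a subsequence, $w_k\to w$ in $L^2$ and $\gamma^k\to\gamma$ narrowly. The marginals of $\gamma$ are $\rho=w^2$ and $\nu_0$. The bound on $E(\gamma)$ holds by lower semicontinuity.

For each $l$, the sequence $w_kg_l^k$ is bounded in $\mathcal H$. Any $L^2$ limit $f$ of it satisfies $|f|\le w$ and, by narrow convergence, $wf=\rho g_l$. So $f=wg_l$. After a diagonal extraction, $g_l^k\to g_l$ almost everywhere on $\{w>0\}$, for every $l$.

Let $\Theta\in C^1(\mathbb R^N)$ with $|\Theta|\le1$, and put
$$\chi_k=\Theta(g_1^k,\dots,g_N^k),\qquad\chi=\Theta(g_1,\dots,g_N).$$
Then $w_k\chi_k\to w\chi$ in $L^2$. Since $D(\gamma^k)\to0$, we have $\|w_k\nabla\chi_k\|_2\to0$, so $\limsup\|w_k\chi_k\|_{\mathcal H}\le R$. Hence $w\chi\in\mathcal B$. The point is that this bound does not involve the derivatives of $\Theta$.

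Let $\mathcal G$ be the $\sigma$-field generated by all the $g_l$. The functions $\chi$ above are dense, for the norm of $L^2(\rho)$, among the $\mathcal G$-measurable functions bounded by $1$. Therefore
$$w\chi\in\mathcal B\qquad\text{for every $\mathcal G$-measurable $\chi$ with }|\chi|\le1 .$$
Suppose that the law of $(g_l)_{l\ge1}$ under $\rho$ had a nonzero atomless part. Rademacher functions on that part would give an infinite orthogonal sequence in $\mathcal B$ with constant nonzero $L^2$ norm. This is impossible, since $\mathcal B$ is compact in $L^2$.

The law is thus purely atomic. Its atoms correspond to disjoint sets $\Omega_i\in\mathcal G$, of masses $p_i>0$ with sum $1$. On each $\Omega_i$ the measure $\gamma^x$ is constant, because the $b_l$ are dense. The functions $\psi_i=w\mathbf 1_{\Omega_i}/\sqrt{p_i}$ belong to $\mathcal H$ and form a partition, so $\gamma$ is segregated. □

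*Proof of Theorem 3.1.* Consider strategies with $T\to\infty$ and $J\le CT$. Regularize each of them with some $r\le1/T$ for which $\int_0^T\omega_r\le1/4$. By (2.1), this changes $\int_0^T\!\int c\,d\gamma_tdt$ by $O(1)$. Lemma 2.1 with $s=1$ then gives, for every $\beta>0$,
$$\int_1^T(E+\beta D)(\gamma_t^r)\,dt\le J+C\log T+3\beta.\tag{3.3}$$

For a narrowly closed set $\mathcal C$ of probability measures, let
$$\Lambda_{\mathcal C}=\lim_{\beta\to\infty}\ \inf\{E(\gamma)+\beta D(\gamma):\gamma\in\mathcal C\text{ regular}\}.$$
If this number is finite, Lemma 3.3 provides a segregated plan $\gamma\in\mathcal C$ with $E(\gamma)\le\Lambda_{\mathcal C}$. Hence $\Lambda_{\mathcal C}\ge\Lambda$, and the inequality is strict if $\mathcal C\cap\mathcal M=\emptyset$.

Let $\theta_T$ be the proportion of times $t\in[1,T]$ at which $\gamma_t^r\in\mathcal C$. Given $\alpha<\Lambda$ and $\alpha'<\Lambda_{\mathcal C}$, we can fix $\beta$ so that $E+\beta D\ge\alpha$ on all regular plans, and $E+\beta D\ge\alpha'$ on those in $\mathcal C$. Then (3.3) gives
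$$(1-\theta_T)\alpha+\theta_T\alpha'\le J/T+o(1).$$
Taking $\alpha'=\alpha$ shows that $\liminf Q_T/T\ge\Lambda$. Together with Proposition 3.2, this proves part 1.

If $J/T\to\Lambda$ and $\mathcal C\cap\mathcal M=\emptyset$, we may take $\alpha'>\Lambda$ and let $\alpha\uparrow\Lambda$, which gives $\theta_T\to0$. This is impossible when $\mathcal C$ is the whole space, so $\mathcal M\ne\emptyset$. Taking $\mathcal C=\{\operatorname{dist}(\cdot,\mathcal M)\ge\eta\}$ proves part 2, since the distance is bounded and $\operatorname{dist}(\gamma_t^r,\gamma_t)\le Cr$.

Now let $\gamma\in\mathcal M$. The feedback of part 3 equals $\nabla\psi_i/\psi_i$ almost everywhere on $\{\psi_i>0\}$, so $u\psi_i^2=\frac12\nabla(\psi_i^2)$. Thus $\gamma$ is a stationary solution of (2.2), and the corresponding strategy costs $E(\gamma)=\Lambda$ per unit time.

By optimality, $e(\psi_i,y)\le e(\psi_1,y)$ for $\nu_i$-almost every $y$. If $\nu_0$ has compact support, (2.1) then bounds the $\psi_i$ in $\mathcal H$. They are orthonormal in $L^2$, so there are finitely many of them. This proves part 3.

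Finally, $e(\psi_i,y)\ge\lambda(y)$ gives $\Lambda\ge\Lambda^c$. If $c$ is separable, a common ground state gives equality. Conversely, if equality holds and $\gamma\in\mathcal M$, then $\psi_i$ is the ground state of $-\frac12\Delta+c(\cdot,y)$ on $\mathbb R^d$ for $\nu_i$-almost every $y$. Ground states are positive, so there is a single class. The identity $c(\cdot,y)-\lambda(y)=\Delta\psi_1/(2\psi_1)$ then shows that $c$ is separable. □

## 4 The linear-quadratic stochastic case

From now on, $n=d$ and $c=\frac12|x-y|^2$, so that $\Lambda^c=\varepsilon d/2$. Set
$$\bar e(\psi,y)=\frac1d\int\big(|\nabla\psi|^2+|x-y|^2\psi^2\big)dx,\qquad R(\nu)=\inf_{(\psi_i)\text{ partition}}\int\inf_i\bar e(\psi_i,y)\,d\nu(y).$$
By scaling, $\Lambda/\Lambda^c=R(\nu^\varepsilon)$, where $\nu^\varepsilon$ is the law of $Y/\sqrt\varepsilon$. The functional $R$ is translation invariant. It is also concave, being an infimum of linear functionals. Since $y\mapsto\sqrt{d\,\bar e(\psi,y)}$ is $1$-Lipschitz, it satisfies
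$$\big|\sqrt{R(\nu)}-\sqrt{R(\nu')}\big|\le W_2(\nu,\nu')/\sqrt d,\tag{4.1}$$
where $W_2$ is the quadratic Wasserstein distance.

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^d$. The following lemma says that in large dimension, a barrier around a convex set of nearly full Gaussian measure costs almost nothing.

**Lemma 4.1.** *Fix $s>0$. Let $V\subset\mathbb R^d$ be open and convex with $\mathbb P(\sqrt s\,\Gamma\in V)\ge1-\delta_d$, where $\delta_d\to0$ as $d\to\infty$. There is a nonnegative $\psi\in\mathcal H$, with $\|\psi\|_2=1$ and vanishing outside $V$, such that*
$$\bar e(\psi,y)\le(1+o(1))\Big(\frac1{4s}+s+\frac{|y|^2}d\Big),$$
*uniformly in $y$ and $V$.*

*Proof.* Every half-space containing $V$ has probability at least $1-\delta_d$. So $V$ contains a centered ball of radius $r_d\to\infty$. Let $\theta=1-1/r_d$. By convexity, $\chi=\min(1,\operatorname{dist}(\cdot,V^c))$ equals $1$ on $\theta V$. Let $\phi^2$ be the density of $\theta\sqrt s\,\Gamma$. Then $\|\chi\phi\|_2^2\ge1-\delta_d$, and
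$$\|\nabla(\chi\phi)\|_2\le1+\sqrt{\frac d{4\theta^2s}},\qquad\int|x|^2\chi^2\phi^2\le ds,\qquad\Big|\int x\chi^2\phi^2\Big|\le\sqrt{ds\,\delta_d}.$$
We take $\psi=\chi\phi/\|\chi\phi\|_2$. □

### 4.1 Gaussian tasks

**Theorem 4.2.** *Let $\nu_0=\mathcal N(0,\varepsilon\sigma^2I_d)$ with $\sigma>0$, and let*
$$\Phi(\sigma)=\min_{0<b\le a}\Big\{(a-\sigma)^2+2\sigma b+\frac1{4ab}\Big\}.$$
*Then $\Lambda/\Lambda^c\ge\Phi(\sigma)$ in every dimension, and $\Lambda/\Lambda^c\to\Phi(\sigma)$ as $d\to\infty$. If $\sigma^2\le1/8$, the linear feedback $u=-x$ has long-run cost $\Lambda$ in every dimension. If $\sigma^2>1/8$, its long-run cost exceeds $\Lambda$ in all large dimensions.*

*Proof.* **Lower bound.** Take $\varepsilon=1$. Let $(X,Y)$ follow a segregated plan with finitely many classes, of masses $p_i$, and let $Z$ be the class. Then $Z$ is a function of $X$, and $X$ and $Y$ are independent given $Z$. Define $a$ and $q$ by
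$$\mathbb E|X|^2=da^2,\qquad h(X\mid Z)=\frac d2\log(2\pi e\,a^2q).$$
By (2.5), the Shannon entropy of $Z$ satisfies $0\le H(Z)=h(X)-h(X\mid Z)\le\frac d2\log\frac1q$. Hence $q\le1$, and
$$h(Y\mid Z)\ge h(Y)-H(Z)\ge\frac d2\log(2\pi e\,\sigma^2q).$$
Applying (2.5) in each class, and then Jensen's inequality, we get
$$\sum_ip_i\int|\nabla\psi_i|^2\ge\frac d{4a^2q},\qquad\mathbb E|X-\mathbb E[X|Z]|^2\ge da^2q,\qquad\mathbb E|Y-\mathbb E[Y|Z]|^2\ge d\sigma^2q .$$
By the last two bounds and the Cauchy–Schwarz inequality,
$$\mathbb E[X\cdot Y]=\mathbb E\big[\mathbb E[X|Z]\cdot\mathbb E[Y|Z]\big]\le da\sigma(1-q).$$
The normalized cost of the plan is therefore at least
$$\frac1{4a^2q}+(a-\sigma)^2+2a\sigma q.\tag{4.2}$$
With $b=aq$, this is at least $\Phi(\sigma)$.

**Upper bound.** Fix $a>0$ and $q\in(0,1)$. We use Shannon's coding theorem for the Gaussian channel [5, Chapter 9]. It provides points $z_1,\dots,z_N$ with $|z_i|^2\le(1-q)d$ and $\log N\ge\frac d2\log\frac1q-o(d)$, whose open Voronoi cells satisfy $\min_i\mathbb P(z_i+\sqrt q\,\Gamma\in V_i)\to1$.

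Let $Z$ be uniform on $\{1,\dots,N\}$ and independent of $\Gamma$, and put $Y'=z_Z+\sqrt q\,\Gamma$. By Fano's inequality,
$$h(Y')=I(Z;Y')+\frac d2\log(2\pi eq)\ge\frac d2\log(2\pi e)-o(d).$$
Since $\mathbb E|Y'|^2\le d$, the relative entropy of $Y'$ with respect to $\Gamma$ is $o(d)$. Talagrand's inequality [19] bounds the squared $W_2$ distance to the standard Gaussian by twice the relative entropy. By (4.1), we may thus replace $\nu_0$ by the law of $\sigma Y'$.

Apply Lemma 4.1 with $s=a^2q$ to each set $a(V_i-z_i)$, and translate the resulting function by $az_i$. This gives a partition. Assigning $\sigma Y'$ to the class $Z$ costs at most $1+o(1)$ times
$$\frac1{4a^2q}+a^2q+(\sigma-a)^2(1-q)+\sigma^2q,$$
which equals (4.2). Minimizing over $a$ and $q$ proves the convergence.

**The threshold.** The feedback $-x$ has normalized long-run cost $1+\sigma^2$. The function minimized in $\Phi$ is convex. On the diagonal $a=b$, its minimum is $1+\sigma^2$, reached at $a=2^{-1/2}$. Its gradient at that point is $(2^{-1/2}-2\sigma)(1,-1)$. So this point is optimal on $\{b\le a\}$ exactly when $\sigma^2\le1/8$. □

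### 4.2 The price of decoupling

Let $\kappa_d$ be the supremum of $\Lambda/\Lambda^c$ over all $\varepsilon>0$ and all $\nu_0$ with finite second moment. Let $\mathsf m(\ell)$ be the first Dirichlet eigenvalue of $-\frac{d^2}{dx^2}+x^2$ on $(-\ell/2,\ell/2)$.

**Theorem 4.3.** *For every absolutely continuous $\nu_0$ with finite second moment, $\Lambda/\Lambda^c\to\kappa_d$ as $\varepsilon\to0$. Moreover,*
$$\sqrt2\le\kappa_d\le\kappa_1=\min_{\ell>0}\Big\{\mathsf m(\ell)+\frac{\ell^2}{12}\Big\}<2.15,\qquad\lim_{d\to\infty}\kappa_d=\sqrt2 .$$

*Proof.* Let $\kappa$ denote the minimum in the statement.

**Bounds.** Let $V$ be the Voronoi cell of a lattice, and let $\psi\ge0$ be normalized and vanish outside $V$. The translates of $\psi$ along any shift of the lattice form a partition. Averaging over the shift gives, for every $\nu$,
$$R(\nu)\le\frac1{|V|}\int_V\bar e(\psi,y)\,dy.\tag{4.3}$$
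Cubes of side $\ell$, with products of one-dimensional eigenfunctions, give $\kappa_d\le\kappa$. The test function $\cos(\pi x/\ell)$ gives $\kappa\le2\sqrt{\pi^2/6-1/2}<2.15$.

Erez, Litsyn and Zamir [8] proved that there are lattices which are good both for quantization and for Gaussian coding. Precisely, for each $\theta\in(0,1)$ there are lattices in $\mathbb R^d$ whose Voronoi cells satisfy, as $d\to\infty$,
$$\frac1{|V|}\int_V|y|^2dy=d+o(d),\qquad\mathbb P(\theta\Gamma\in V)\to1 .$$
Dilate them by $\sqrt s/\theta$. Then Lemma 4.1 and (4.3) give $\limsup\kappa_d\le\frac1{4s}+s+s/\theta^2$. With $s=2^{-3/2}$ and $\theta\to1$, we get $\limsup\kappa_d\le\sqrt2$.

Conversely, Theorem 4.2 gives, for every $d$ and $\sigma$,
$$\kappa_d\ge\Phi(\sigma)\ge\min_{a>0}\big\{(a-\sigma)^2+\sqrt{2\sigma/a}\big\}.$$
The right-hand side tends to $\sqrt2$ as $\sigma\to\infty$.

**The small noise limit.** We compare with uniform measures on cubes, as in quantization theory [11]. Let $\mathcal U_L$ be the uniform probability on $[0,L]^d$. If $\nu$ is supported in $[0,l]^d$, then $\nu*\mathcal U_{L-l}\le(L/(L-l))^d\,\mathcal U_L$. By concavity and translation invariance,
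$$R(\nu)\le R(\nu*\mathcal U_{L-l})\le\Big(\frac L{L-l}\Big)^dR(\mathcal U_L).$$
Compactly supported measures are dense for $W_2$, so (4.1) shows that $R(\mathcal U_L)\to\kappa_d$ as $L\to\infty$.

Now fix $L$ and cut $\mathbb R^d$ into cubes $Q$ of side $L$. By concavity,
$$R(\nu^\varepsilon)\ge\sum_Q\nu^\varepsilon(Q)\,R\big(\nu^\varepsilon(\cdot\mid Q)\big).$$
The averages of the density of $\nu_0$ on the grid of mesh $L\sqrt\varepsilon$ converge to that density in $L^1$. So the total variation distance between $\nu^\varepsilon(\cdot\mid Q)$ and the uniform probability on $Q$ tends to zero on average, with weights $\nu^\varepsilon(Q)$. By (4.1), $\liminf_{\varepsilon\to0}R(\nu^\varepsilon)\ge R(\mathcal U_L)$. Letting $L\to\infty$ proves the first assertion.

**Dimension one.** It remains to prove that $\kappa_1\ge\kappa$. We first show that $\mathsf m$ is a convex function of $\log\ell$. Let $\phi_\ell$ be the normalized positive eigenfunction, which is even. Scaling gives
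$$\ell\,\mathsf m'(\ell)=4\int x^2\phi_\ell^2-2\mathsf m(\ell).$$
The function $\mathsf m$ decreases. For $\ell<\ell'$, the Wronskian $\phi_\ell'\phi_{\ell'}-\phi_\ell\phi_{\ell'}'$ vanishes at $0$, and its derivative is $(\mathsf m(\ell')-\mathsf m(\ell))\phi_\ell\phi_{\ell'}<0$. So $\phi_\ell/\phi_{\ell'}$ decreases with $|x|$, and $\int x^2\phi_\ell^2$ increases with $\ell$. This proves the convexity.

Let $\ell_*$ attain $\kappa$, and put $\tau=\ell_*^2/6$. For all $k,\ell>0$,
$$\mathsf m(\ell)+\frac{k^2}{12}+\frac{\tau\ell}k\ \ge\ \mathsf m(\ell)+\frac14\ell_*^{4/3}\ell^{2/3}\ \ge\ \kappa+\tau.\tag{4.4}$$
The first inequality is the arithmetic–geometric mean inequality. The second holds because the middle expression is convex in $\log\ell$ and stationary at $\ell_*$.

By Step 1 of Proposition 3.2, $R(\mathcal U_L)$ is approached by finite partitions supported in disjoint intervals, of lengths $\ell_i$, together with a division of $[0,L]$ into sets $Y_i$ of measures $k_i>0$. We may assume that $\sum_i\int_{Y_i}\bar e(\psi_i,y)\,dy\le3L$. Let $\bar y_i$ be the barycenter of $Y_i$. Symmetric rearrangement about $\bar y_i$ gives
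$$\int_{Y_i}\bar e(\psi_i,y)\,dy=k_i\,\bar e(\psi_i,\bar y_i)+\int_{Y_i}|y-\bar y_i|^2dy\ \ge\ k_i\mathsf m(\ell_i)+\frac{k_i^3}{12}.$$

Let $I=(-\sqrt L,L+\sqrt L)$. At most two of the intervals contain an endpoint of $I$, and for them $k_i\le(36L)^{1/3}$. For the intervals disjoint from $I$, we have $\bar e\ge L$ on $[0,L]$, so their $k_i$ sum to at most $3$. The remaining intervals lie in $I$, and they satisfy $\sum k_i=L-o(L)$ and $\sum\ell_i\le L+2\sqrt L$. Multiplying (4.4) by $k_i$ and summing over these intervals, we get
$$L\,R(\mathcal U_L)\ge(\kappa+\tau)(L-o(L))-\tau(L+2\sqrt L)=\kappa L-o(L).$$
Hence $\kappa_1\ge\kappa$. □

**Affine feedbacks lose an unbounded factor.** Suppose that $\mu_0$ is a nondegenerate Gaussian. Take feedbacks that are affine in $x$, with coefficients bounded on each $[0,T]$, and assume that $J/T\to\alpha<\infty$ along a sequence of horizons. Apply (3.3) with $\beta=\sqrt T$, and select a time at which the integrand is at most its mean. Lemma 3.3 then gives a segregated plan with $E\le\alpha$.

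The first marginal $\rho$ of this plan is a limit of Gaussians and has a density, so it is a nondegenerate Gaussian. The indicators $\sqrt{p_i}\,\psi_i/\sqrt\rho$ of the classes then belong to $H^1_{\rm loc}(\mathbb R^d)$, which forces a single class. Consequently
$$\alpha\ge\frac{\varepsilon d}2+\frac12\operatorname{Var}(\nu_0),\qquad\text{whereas}\qquad\Lambda\le\kappa_d\,\frac{\varepsilon d}2 .$$
Unless $\nu_0$ is a Dirac mass, the ratio of the best affine long-run cost to the optimal one therefore tends to infinity as $\varepsilon\to0$.
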